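# When does the MLE inherit the tail of one observation? Exact non-asymptotic bounds for shift families

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We ask whether the normalized error of the maximum likelihood estimator (MLE) of a shift in $\mathbb R^m$ is, uniformly in the sample size, as well concentrated as one observation. We find the exact threshold for the tail index, in terms of the dimension and the integrability of the score. On the line, under finite Fisher information, the threshold is the Cauchy tail. For densities on the line with variance $\sigma^2$ and Fisher information $I$, we show that the worst mean square error of the MLE is, up to absolute constants, $\sigma^2[(e\sigma^2I)^{1/(2n-1)}-1]$ for every $n$. It is asymptotic to $\sigma^2\log(\sigma^2I)/n$ when $n\gg\log(\sigma^2I)\gg1$.*

## 1. Introduction. Notation. The question.

Let $f$ be a known density on $\mathbb R^m$, and let $\xi,\xi_1,\dots,\xi_n$ be independent with density $f(x-\theta_0)$. We take $\theta_0=0$ without loss of generality. For $x=(x_1,\dots,x_n)$ put
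$$L(x)=\prod_{i=1}^n f(x_i),\qquad x+\theta=(x_1+\theta,\dots,x_n+\theta),$$
and write $\vec\xi=(\xi_1,\dots,\xi_n)$. The MLE $\hat\theta_n$ is a measurable maximizer of $\theta\mapsto L(\vec\xi-\theta)$ over all of $\mathbb R^m$. Our statements hold for every choice of the maximizer. Denote
$$Z(t)=\mathbf P(|\xi|>t),\qquad P_n(t)=\mathbf P(|\hat\theta_n|>t),\qquad W_n(v)=P_n(v/\sqrt n),$$
$$\overline W_N(v)=\sup_{n\ge N}W_n(v),\qquad \overline W=\overline W_1 .$$

Ostrovsky and Rogover [12] estimated $\overline W$ by chaining, under a Cramér condition on the log-likelihood ratio. In their Cauchy and stable examples, $\overline W$ has the order of $Z$. Their Lemma 3.1 expresses a similar principle for normalized sums: the supremum over $n$ is governed either by one observation or by the Gaussian limit.

**Our goal is to decide when this principle holds for the MLE, and to find the exact loss when it fails.**

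The answers are as follows.

* Suppose the score has a moment of order $p>m$, $p\ge2$, and $Z(t)=O(t^{-\alpha})$. The principle holds if $\alpha\ge m/(2(1-m/p))$. For every smaller $\alpha$ it can fail at $n=2$, and we find the exact exponent.
* On the line, under finite Fisher information, the threshold is $\alpha=1$. Below it the index $\alpha$ can drop to $3\alpha^2/(2\alpha+1)$, and no further.
* For a bounded score, finite variance of $\xi$ guarantees finite variance of $\hat\theta_n$, $n\ge2$, if and only if $m\le 2n(n-1)$.
* On the line we determine the worst mean square error for all sample sizes and all values of the Fisher information. For large samples the MLE can lose a factor $(1+o(1))\log(\sigma^2I)$ against the sample mean, and no more.

The theory of Ibragimov and Has'minskii [7] gives exponential bounds and convergence of moments for sufficiently large $n$. Okamura's tail bound for Pearson VII laws [11, Theorem 1.5] is also for large $n$. The finite-sample bounds in [4, 14] assume exponential moments of the contrast or its gradient. Barnes and Dytso [1] obtain sub-Gaussian bounds on a bounded parameter interval, assuming in particular a sub-Gaussian Lipschitz envelope. Wang and Gao [15, Appendix C.2] give a bound with absolute constants for symmetric log-concave $f$. Tails of location estimators at fixed $n$ were compared with $Z$ by Jurečková [8].

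It is well known that a narrow peak of $f$ can mislead the MLE; see Birgé [2]. The closest work to Section 5 is that of Gupta, Lee, Price and Valiant [5]. They show that a peak of infinite information can make the MLE much worse than the sample mean, study a finite peak numerically, and then analyse a smoothed MLE. We treat the MLE itself. To our knowledge the thresholds and the risk formula above are new.

Three ideas in the proofs are borrowed. Controlling a root of the likelihood through its increments goes back to Le Cam [10] and to [7]. Integration over translations goes back to Pitman [13]. Our auxiliary estimator is of the type used by Huber [6] and Catoni [3].

Section 2 contains the key inequality, and Section 3 two consequences of it. The main results on tails are in Section 4, and the case of finite variance is in Section 5. The examples of Section 6 prove that the bounds are exact.

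The letters $C,c$ denote positive constants which may change from line to line. They never depend on $n,t,v$.

## 2. Conditions. Key inequality.

Fix $p\in[2,\infty]$ with $p>m$, and put $\gamma=m/p\in[0,1)$. The score is $s=\nabla f/f$ on $\{f>0\}$, and $s=0$ elsewhere.

**Condition $(S_p)$.** *If $p<\infty$: $f$ is continuous and $f^{1/p}$ belongs to the Sobolev space $W^{1,p}(\mathbb R^m)$. We put $K=(\mathbf E|s(\xi)|^p)^{1/p}$. If $p=\infty$: $f>0$ and $\log f$ is Lipschitz, with constant $K$.*

For $m=1$, $p=2$ this means that the Fisher information $I=K^2$ is finite. Condition $(S_\infty)$ implies $(S_p)$ for all finite $p$ as above. Under $(S_p)$ the density is bounded and vanishes at infinity, so the MLE exists. Also $\mathbf Es(\xi)=\int\nabla f=0$.

Write $S(x)=\sum_i s(x_i)$ and $S=S(\vec\xi)$.

**Lemma 2.1 (key inequality).** *Assume $(S_p)$ with $p<\infty$. For every Borel set $A\subset(\mathbb R^m)^n$ and $0<\delta<t$,*
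$$P_n(t)\le \mathbf P(\vec\xi\notin A)+C\delta^{-m}\,\mathbf E\Big[(1+\delta^p|S|^p)\ \mathrm{vol}\{\theta:\ |\theta|>t-\delta,\ \vec\xi+\theta\in A\}\Big],\tag{2.1}$$
*where $C=C(m,p)$. For $p=\infty$ and $\delta\le 1/(nK)$ the same holds without the term $\delta^p|S|^p$.*

**Proof.** For $p>m$ and continuous $u\in W^{1,p}$, Morrey's inequality states that
$$|u(z)|^p\le C\delta^{-m}\int_{B(z,\delta)}\big(|u|^p+\delta^p|\nabla u|^p\big).$$
Fix $x$ and take $u(\theta)=\prod_i f^{1/p}(x_i-\theta)$. This function is in $W^{1,p}$, being a product of bounded such functions. Almost everywhere,
$$|\nabla u(\theta)|^p=p^{-p}L(x-\theta)|S(x-\theta)|^p.$$
If $|\hat\theta_n(x)|>t$, Morrey's inequality at $z=\hat\theta_n(x)$ gives
$$L(x)\le L(x-\hat\theta_n)\le C\delta^{-m}\int_{|\theta|>t-\delta}L(x-\theta)\big(1+\delta^p|S(x-\theta)|^p\big)\,d\theta .$$
Integrate over those $x\in A$ for which $|\hat\theta_n(x)|>t$. Enlarge the domain on the right to $A$, and substitute $y=x-\theta$. This gives (2.1).

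For $p=\infty$, replace Morrey's inequality by the bound $L(x-\hat\theta_n)\le eL(x-\theta)$, valid for $|\theta-\hat\theta_n|\le1/(nK)$. ∎

No covering of the parameter space is needed. The volume in (2.1) takes its place.

## 3. Auxiliary estimates.

### A. The remote zone.

**Lemma 3.1.** *Assume $(S_p)$. Let $0\le j<n$, $R>0$, $t\ge3/K$, and let $\tau\in(0,1]$ satisfy $\tau\ge Z(t/3)$. Then, with $C=C(m,p)$,*
$$P_n(t)\le\binom n{j+1}Z(t/3)^{j+1}+Z(R)^n+Cn^{m+1}\binom nj(KR)^m\,\tau^{\,n-j-\gamma}.\tag{3.1}$$

**Proof.** Let $A$ consist of those $x$ for which $\min_i|x_i|\le R$ and at most $j$ of the $|x_i|$ exceed $t/3$. The first two terms of (3.1) bound $\mathbf P(\vec\xi\notin A)$.

Take $\delta=\tau^{1/p}/(nK)\le t/3$. The volume in (2.1) is at most $CnR^m$. It vanishes unless at least $n-j$ of the $|\xi_i|$ exceed $t/3$, because $|\theta|>2t/3$.

Fix a set of $n-j$ indices, and let $E$ be the event that $|\xi_i|>t/3$ for all of them. Then $\mathbf P(E)\le\tau^{n-j}$. For $p<\infty$, independence and the bound $|S|^p\le n^{p-1}\sum_i|s(\xi_i)|^p$ give
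$$\delta^p\,\mathbf E[|S|^p;E]\le(\delta nK)^p\tau^{n-j-1}=\tau^{n-j}.$$
Sum over the $\binom nj$ sets of indices, and use $\delta^{-m}=(nK)^m\tau^{-\gamma}$. ∎

### B. The central zone.

Let $b\ge1$ and $\psi(y)=b\tanh(y/b)$. For $m=1$ define the number $\mu$ and the estimator $T=T(\vec\xi)$ by
$$\mathbf E\psi(\xi-\mu)=0,\qquad \sum_i\psi(\xi_i-\mu-T)=0 .$$
Fix $u_0>0$ and put $a=\min_{|z|\le u_0}\mathbf E\psi'(\xi-\mu-z)>0$. For $0<u\le u_0$ we have
$$\{T>u\}=\Big\{\sum_i\psi(\xi_i-\mu-u)>0\Big\},\qquad \mathbf E\psi(\xi-\mu-u)\le-au,\tag{3.2}$$
and symmetrically for $\{T<-u\}$. By Hoeffding's inequality,
$$\mathbf P(|T|>u)\le2\exp\big(-na^2u^2/(2b^2)\big),\qquad 0<u\le u_0 .\tag{3.3}$$

If $\mathbf E\xi=0$ and $\mathbf E\xi^2\le1$, these constants can be made independent of $f$. Indeed,
$$\psi(y-2)\le\psi(-1)+(y-1)_+\le-\tanh1+y^2/4,$$
so $\mu<2$. Likewise $\mu>-2$. Since $\psi'(y)\ge1-y^2/b^2$, it follows that
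$$a\ge1-(3+u_0)^2/b^2 .\tag{3.4}$$

For $m>1$ define $T$ coordinate by coordinate. In all cases $T(x+\theta)=T(x)+\theta$. Therefore (2.1) with $A=\{|T|\le R\}$ gives, for $p<\infty$,
$$P_n(t)\le\mathbf P(|T|>R)+C(R/\delta)^m\,\mathbf E\big[1+\delta^p|S|^p;\ |T|>t-\delta-R\big].\tag{3.5}$$

**Lemma 3.2.** *Assume $(S_p)$ with $p<\infty$. For every $t_0>0$ there are $C,c$ such that*
$$W_n(v)\le C\big(1+(Kv)^p\big)e^{-cv^2},\qquad 0<v\le t_0\sqrt n .\tag{3.6}$$
*If $m=1$, $p=2$, $\mathbf E\xi=0$ and $\mathbf E\xi^2\le1$, then $C,c$ depend only on $t_0$.*

**Proof.** Put $t=v/\sqrt n$. By (3.3), $\mathbf P(|T|>t/3)\le2me^{-c_1v^2}$. The Marcinkiewicz–Zygmund inequality gives $\mathbf E|S|^p\le Cn^{p/2}K^p$.

Apply (3.5) with $R=t/3$ and $\delta=(t/3)e^{-c_1v^2/p}$. Its last term is at most
$$Ce^{\gamma c_1v^2}\big(1+(Kv)^p\big)e^{-c_1v^2}.$$
Since $\gamma<1$, this proves (3.6). For the last assertion take $u_0=t_0$ and $b=2(3+t_0)$ in (3.4). ∎

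## 4. Main results.

For an integer $N\ge2$ and $\alpha>0$ define
$$\kappa_N(\alpha)=\frac{N\alpha\,(N-\gamma)}{N\alpha+m},\qquad \alpha_N=\frac{m}{N(N-1-\gamma)} .\tag{4.1}$$
The quantity $\kappa_N(\alpha)$ increases in both $N$ and $\alpha$. Moreover, $\kappa_N(\alpha)\ge1$ if and only if $\alpha\ge\alpha_N$.

Call $\Lambda:[0,\infty)\to[0,\infty)$ *admissible* if it is nondecreasing and unbounded, and $\Lambda(t)/t^2$ is nonincreasing. Examples are $t^q$ for $0<q\le2$, and $\frac\alpha2\log(1+t^2)$. An admissible function satisfies
$$\Lambda(v)\le\Lambda(1)(1+v^2),\qquad \lambda\Lambda(v/\sqrt\lambda)\ge\Lambda(v)\quad(\lambda\ge1).\tag{4.2}$$

**Theorem 4.1.** *Assume $(S_p)$ and $Z(t)=O(t^{-\alpha})$. Let $\Lambda$ be admissible with $Z\le C_0e^{-\Lambda}$. Then for every $N\ge2$ there are $C,c$ such that*
$$\overline W_N(v)\le C\exp\big(-\min\{1,\kappa_N(\alpha)\}\,\Lambda(cv)\big),\qquad v>0 .\tag{4.3}$$
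*For $N=2$ the bound holds for $\overline W$ as well.*

**Proof.** Put $t=v/\sqrt n$ and $n_1=\max(16,\,4+m/\alpha)$. The number $t_0\ge3/K$ will be chosen in step 3. We apply Lemma 3.1 with $\tau=Z(t/3)$; if this is zero, let $\tau\downarrow0$.

**1.** Let $t\le t_0$. Lemma 3.2, with a finite $p$ if necessary, gives
$$W_n(v)\le Ce^{-cv^2}.\tag{4.4}$$
By the first part of (4.2), this is bounded by the right side of (4.3).

**2.** Let $t>t_0$ and $N\le n<n_1$. With $j=0$, (3.1) reads
$$P_n(t)\le C\big(\tau+R^{-n\alpha}+R^m\tau^{n-\gamma}\big).$$
For $R=\tau^{-(n-\gamma)/(n\alpha+m)}$ the last two terms both equal $\tau^{\kappa_n(\alpha)}$. Hence
$$W_n(v)\le C\,Z\big(v/(3\sqrt{n_1})\big)^{\min\{1,\kappa_N(\alpha)\}}.\tag{4.5}$$

**3.** Let $t>t_0$ and $n\ge n_1$. Take $j=\lfloor n/2\rfloor$ and $R=\tau^{-1/(4\alpha)}$. Since $n/2-1-m/(4\alpha)\ge n/4$, (3.1) gives $P_n(t)\le(C_1\tau)^{n/4}$, where $C_1$ does not depend on $t_0$.

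Choose $t_0$ so large that $C_0C_1\le e^{\Lambda(t_0/3)/2}$. Then (4.2) with $\lambda=n/16$ yields
$$W_n(v)\le\exp\Big(-\frac n8\,\Lambda\Big(\frac v{3\sqrt n}\Big)\Big)\le e^{-2\Lambda(v/12)} .\tag{4.6}$$

**4.** Finally, $\xi_1-\hat\theta_1$ is a maximum point of $f$, and these points form a bounded set. Therefore
$$Z(v+C)\le W_1(v)\le Z(v-C).\tag{4.7}$$
This adds the case $n=1$ and completes the proof. ∎

For $\alpha\ge\alpha_2$, Theorem 4.1 is the principle of Section 1. For instance, $Z(t)\le Ce^{-t^q}$ implies
$$\overline W(v)\le C\exp\big(-cv^{\min(q,2)}\big),$$
with no exponential moments of the score or of the log-likelihood ratio. For $q\le2$, (4.7) shows that the power of $v$ cannot be improved.

For power tails with $\alpha\le\alpha_N$, Theorem 4.1 gives $\overline W_N(v)=O(v^{-\alpha\kappa_N(\alpha)})$. This exponent is exact.

**Theorem 4.2.** *Let $N\ge2$ and $0<\alpha\le\alpha_N$. There is a smooth, strictly positive density satisfying $(S_p)$ and $Z(t)=O(t^{-\alpha})$ for which*
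$$\limsup_{v\to\infty}\frac{\log W_N(v)}{\log v}=-\alpha\,\kappa_N(\alpha).\tag{4.8}$$

The density is constructed in Example 6.1.

**Corollary 4.1.** *Let $N\ge2$ and $q>0$. The following are equivalent.*

1. $q\ge\alpha_N$.
2. *Every $f$ satisfying $(S_p)$ and $\mathbf E|\xi|^q<\infty$ has $\sup_{n\ge N}\mathbf E|\sqrt n\,\hat\theta_n|^q<\infty$.*
3. *Every such $f$ has $\mathbf E|\hat\theta_N|^q<\infty$.*

**Proof.** Let $q\ge\alpha_N$. Take $\alpha=q$ and $\Lambda(t)=\frac q2\log(1+t^2)$. The right sides of (4.4), (4.5) and (4.6) are all integrable against $v^{q-1}dv$. Thus 1 implies 2, and clearly 2 implies 3.

If $q<\alpha_N$, then $\kappa_N(q)<1$. Choose $\alpha\in(q,\alpha_N)$ with $\alpha\kappa_N(\alpha)<q$. The density of Theorem 4.2 has $\mathbf E|\xi|^q<\infty$, while $v^qW_N(v)$ is unbounded. So 3 fails. ∎

**Remark 4.1.** For $m=1$, $p=2$ we have $\alpha_2=1$ and $\alpha\kappa_2(\alpha)=3\alpha^2/(2\alpha+1)$. For $p=\infty$ we have $\alpha_N=m/(N(N-1))$. In particular, in $\mathbb R^5$ there is a smooth density with bounded score and finite variance for which the MLE from two observations has infinite variance. In $\mathbb R^4$ there is none.

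**Remark 4.2.** Let $m=1$, and let $f$ be strictly increasing on $(-\infty,0]$ and strictly decreasing on $[0,\infty)$. Then $|\hat\theta_n|\le\max_i|\xi_i|$. Hence (4.5), and therefore (4.3), hold with $1$ in place of the minimum, for every $\alpha$. This explains why no loss appears for Cauchy and symmetric stable laws.

## 5. The case of finite variance.

In this section $m=1$, $p=2$, and constants are absolute unless stated otherwise. For $J\ge1$ let
$$\mathcal R_n(J)=\sup\big\{\mathbf E\hat\theta_n^2:\ \operatorname{Var}\xi\le1,\ I\le J\big\}.$$
The Cramér–Rao inequality gives $I\ge1$ on this class.

**Theorem 5.1.** *For all $n\ge1$ and $J\ge1$,*
$$c\,\big[(eJ)^{1/(2n-1)}-1\big]\le\mathcal R_n(J)\le C\,\big[(eJ)^{1/(2n-1)}-1\big].\tag{5.1}$$
*If $J\to\infty$ and $n/\log J\to\infty$, then*
$$\mathcal R_n(J)=(1+o(1))\,\frac{\log J}{n}.\tag{5.2}$$

The lower bounds are proved in Examples 6.2 and 6.3.

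**Proof of the upper bounds.** Translating $f$ does not change the law of the error, so we may assume $\mathbf E\xi=0$. Then $Z(t)\le t^{-2}$ and $1\le K\le\sqrt J$. Define $D\ge1$ by
$$D^{2n-1}=\sqrt J .$$

**1.** *We show that $\mathbf E\hat\theta_n^2\le CD^2$ for all $n$.*

Let $n=1$. Since $\mathbf P(|\xi|\le2)\ge3/4$, we have $\max f\ge3/16$. For $x>0$,
$$f(x)\le\int_x^\infty|f'|\le\sqrt{J\,Z(x)}\le\sqrt J/x,$$
and similarly for $x<0$. So every maximum point of $f$ lies in $[-6\sqrt J,6\sqrt J]$. The claim follows, since $D^2=J$.

Let $n\ge2$ and $u\ge1$. Lemma 3.1 with $\tau=(Du)^{-2}$ gives
$$P_n(3Du)\le\binom n{j+1}Z(Du)^{j+1}+R^{-2n}+Cn^2\binom nj R\,D^{2j}u^{-(2n-2j-1)} .\tag{5.3}$$
Choose $j=\lfloor n/(4D^2)\rfloor$, and recall that $\mathbf E\hat\theta_n^2=18D^2\int_0^\infty uP_n(3Du)\,du$.

If $j=0$, take $R=u^{(2n-1)/(2n+1)}$. For $u\ge2$ the last two terms of (5.3) are at most $Cn^2u^{-6n/5}\le Cu^{-12/5}$. The first term contributes at most $9n\,\mathbf E\xi^2\le36D^2$ to $\mathbf E\hat\theta_n^2$.

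If $j\ge1$, then $n\ge4$, $j\le n/4$ and $D^{2j}\le e^{n/4}$. The first term of (5.3) is at most $(4e/u^2)^{j+1}$. With $R=u$, the other two are at most $(C/u)^n$, because $2n-2j-2\ge n$. Hence $P_n(3Du)\le Cu^{-4}$ for $u\ge C$.

In both cases the claim follows by integration.

**2.** *Let $n\ge\max(5,\log(eJ))$.* Then $K\le e^{n/2}$. Lemma 3.1 with $j=\lfloor n/2\rfloor$, $R=t/3$ and $\tau=9/t^2$ gives
$$P_n(t)\le(C_2/t)^{n-2},\qquad t\ge3,$$
for some $C_2\ge3$. With $t_0=2C_2$ we get $\int_{t_0}^\infty tP_n(t)\,dt\le C2^{-n}$.

For $v\le t_0\sqrt n$, Lemma 3.2 gives $W_n(v)\le CJe^{-cv^2}$. Thus, with $v_*^2=C_3\log(eJ)$ and $C_3$ large,
$$n\,\mathbf E\hat\theta_n^2\le\int_0^{v_*}2vW_n(v)\,dv+C\le C\log(eJ).\tag{5.4}$$
Since $e^y-1\ge y$, this proves the upper bound in (5.1) for these $n$.

For the remaining $n$ we have $\log(eJ)/(2n-1)\ge1/7$. The bracket in (5.1) is then at least $cD^2$, and step 1 applies.

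**3.** *The constant in (5.2).* Put $\ell=\log J$ and $h=\sqrt{\ell/n}\to0$. Fix $\varepsilon\in(0,1/4)$. In this step constants may depend on $\varepsilon$, and all estimates are uniform in $f$.

By (3.4) with $u_0=1$, choose $b$ so that $a\ge1-\varepsilon/4$. Apply (3.5) with
$$t=(1+4\varepsilon)h,\qquad R=\varepsilon h,\qquad \delta=(nJ)^{-1/2}.$$
Eventually $t-\delta-R\ge u:=(1+2\varepsilon)h$. By (3.3), $\mathbf P(|T|>R)\to0$.

Let $g(y)=\exp\big(u\psi(y-\mu-u)\big)$ and $M=\mathbf Eg(\xi)$. By (3.2), the indicator of $\{T>u\}$ is at most $\prod_ig(\xi_i)$. The function $\psi$ is 1-Lipschitz, so $\operatorname{Var}\psi(\xi-\mu-u)\le1$. Also $|\psi|\le b$. Therefore, eventually,
$$\log M\le-au^2+\tfrac12u^2e^{2bu}\le-\tfrac12(1-\varepsilon)u^2,\qquad\text{and so}\qquad M^n\le J^{-1/2-\varepsilon}.$$

We have $|g-1|\le Cu$, $M\to1$ and $\mathbf Es(\xi)=0$. Hence
$$\mathbf E\Big[S^2\prod_ig(\xi_i)\Big]=nM^{n-1}\mathbf E[s^2g]+n(n-1)M^{n-2}\big(\mathbf E[s(g-1)]\big)^2\le CM^nnJ(1+nu^2).$$
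The event $\{T<-u\}$ is treated in the same way. Since $R/\delta=\varepsilon\sqrt{\ell J}$ and $nu^2\le C\ell$, the last term of (3.5) is at most $C\ell^{3/2}J^{-\varepsilon}\to0$.

Thus $W_n\big((1+4\varepsilon)\sqrt\ell\big)\to0$. The first inequality in (5.4) now gives
$$n\mathcal R_n(J)\le(1+4\varepsilon)^2\ell+o(\ell).$$
Let $\varepsilon\to0$. ∎

**Corollary 5.1.** *Every density on the line with finite variance $\sigma^2$ and finite Fisher information $I$ satisfies*
$$\mathbf E\hat\theta_n^2\le C\sigma^2\big[(e\sigma^2I)^{1/(2n-1)}-1\big],\qquad \sup_n n\,\mathbf E\hat\theta_n^2\le C\sigma^4I .$$

This follows by rescaling and from $k(y^{1/k}-1)\le y-1$ for $k,y\ge1$.

**Remark 5.1.** The sample mean, corrected for $\mathbf E\xi$, has risk $\sigma^2/n$, and the Pitman estimator does at least as well; see [9]. By (5.1), the worst-case ratio of the risk of the MLE to $\sigma^2/n$ is of order $\sigma^2I$ at $n=1$ and $(\sigma^2I)^{1/3}$ at $n=2$. It reaches the order $\log(e\sigma^2I)$ when $n$ is about $\log(e\sigma^2I)$, and stays there for all larger $n$.

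## 6. Examples. Exactness of the bounds.

All three densities are mixtures $f=\sum_if_i$ with nonnegative components. Jensen's inequality with weights $f_i/f$ gives
$$\int|\nabla f|^pf^{1-p}\le\sum_i\int|\nabla f_i|^pf_i^{1-p}.\tag{6.1}$$

### Example 6.1. Loss of the tail index (proof of Theorem 4.2).

The upper bound in (4.8) is Theorem 4.1. For the lower bound write $\kappa=\kappa_N(\alpha)\le1$. Here constants do not depend on the index $j$.

**A. The density.** Given $\rho_j$, define $\varepsilon_j$, $t_j$ and $w_j$ by
$$\varepsilon_j^{\,N-\gamma}=4^j\rho_j^{-N\alpha-m},\qquad t_j=\varepsilon_j^{-1/\alpha},\qquad w_j=(2^j\varepsilon_j)^{1/p}.$$
In particular $w_j=1$ if $p=\infty$. For fixed $j$, the number $t_j$ is a constant multiple of $\rho_j^{N/\kappa}$, and $N/\kappa>1$. So we can choose $\rho_j\ge64$ inductively with
$$\rho_{j+1}\ge64t_j,\qquad t_j\ge100\rho_j,\qquad \rho_j^{-\alpha}\le8^{-j},\qquad \log\rho_j\ge j^2 .$$
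Then $w_j\le1$ and $\log t_j\sim(N/\kappa)\log\rho_j$.

Let $\zeta$ have density proportional to $\exp(-\sqrt{1+|x|^2})$, and let $\mathbf e$ be a unit vector. Let $f$ be the density of $Y+w\zeta$, where $(Y,w)$ is independent of $\zeta$ and is chosen as follows, for $j\ge1$.

| Component | Probability | $Y$ | $w$ |
|---|---|---|---|
| cloud $j$ | $\rho_j^{-\alpha}$ | uniform on $B(10\rho_j\mathbf e,\rho_j)$ | $1$ |
| plateau $j$ | $\varepsilon_j$ | uniform on $B(t_j\mathbf e,2\rho_j)$ | $1$ |
| peak $j$ | $\varepsilon_j$ | $t_j\mathbf e$ | $w_j$ |
| core | the remainder | $0$ | $1$ |

The density $f$ is smooth and positive. Each component satisfies $|\nabla f_i|\le f_i/w$. For $p=\infty$ this gives $(S_\infty)$. For $p<\infty$, condition $(S_p)$ follows from (6.1) and $\sum_j\varepsilon_jw_j^{-p}=\sum_j2^{-j}$.

The sequences $\rho_j$ and $t_j$ grow at least geometrically, so $Z(t)=O(t^{-\alpha})$. Also $\mathbf Ew^{-m}<\infty$. Consequently $f$ is bounded, and the components whose centres $Y$ stay at distance at least $d$ from a point contribute at most $Ce^{-d}$ there.

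Write $\rho=\rho_j$. If $\rho/8\le|y|\le2t_j/3$, then all centres except those of cloud $j$ are at distance at least $\rho/16$ from $y$. If also $|y|\le3\rho$, the same is true of cloud $j$. Hence
$$f(y)\le C\rho^{-\alpha-m}\quad(\rho/8\le|y|\le2t_j/3),\qquad f(y)\le Ce^{-\rho/16}\quad(\rho/8\le|y|\le3\rho).\tag{6.2}$$

**B. Lower bound.** Let $E_j$ be the event that $\xi_1,\dots,\xi_N$ all lie in $B(10\rho\mathbf e,\rho)$ and $|\xi_1-\xi_2|\ge\rho/2$. On this ball $f\ge c\rho^{-\alpha-m}$, so $\mathbf P(E_j)\ge c\rho^{-N\alpha}$.

Suppose $E_j$ occurs. The shift $\theta^*=\xi_1-t_j\mathbf e$ puts $\xi_1$ on peak $j$ and the other observations on plateau $j$. Thus
$$L(\vec\xi-\theta^*)\ge c\,\varepsilon_jw_j^{-m}(\varepsilon_j\rho^{-m})^{N-1}\ge c\,2^j\rho^{-N(\alpha+m)} .$$

Now let $|\theta|\le t_j/2$ and $y_i=\xi_i-\theta$. Then $|y_i|\le2t_j/3$ for all $i$. There are two cases.

* If all $|y_i|\ge\rho/8$, then (6.2) gives $L(\vec\xi-\theta)\le C\rho^{-N(\alpha+m)}$.
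* Otherwise all $|y_i|\le3\rho$, and one of $|y_1|,|y_2|$ is at least $\rho/4$. Then (6.2) gives $L(\vec\xi-\theta)\le Ce^{-\rho/16}$.

For large $j$, both bounds are smaller than $L(\vec\xi-\theta^*)$. So $|\hat\theta_N|>t_j/2$ on $E_j$, and
$$P_N(t_j/2)\ge c\rho_j^{-N\alpha}=t_j^{-\alpha\kappa+o(1)}.$$
This proves (4.8). ∎

In the next two examples $m=1$. We write $\varphi_\sigma$ for the $N(0,\sigma^2)$ density. We also use the density $\chi(y)=\cos^2(\pi y/2)$, $|y|\le1$, whose Fisher information is $\pi^2$.

### Example 6.2. The logarithmic loss (lower bound in (5.2)).

**A. The density.** Let $\ell=\log J\to\infty$ and $n/\ell\to\infty$. Fix $\varepsilon\in(0,1)$ and put
$$\sigma^2=1-\frac\varepsilon2,\quad \lambda=\ell^{1/4},\quad z=n^{1/4},\quad d=\sqrt{\frac{(1-\varepsilon)\ell}n},\quad w=\frac1{\sqrt{nJ}},\quad \eta=\frac{\lambda+\lambda^{-1}}n .$$
Define
$$f(x)=(1-\eta)\varphi_\sigma(x)+\frac{\lambda}{2\sqrt n}\,e^{-\sqrt n|x-z|}+\frac1{\lambda nw}\,\chi\Big(\frac{x-z-d}{w}\Big).$$
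We call the three terms the normal part, the bump and the peak. The bump has mass $\lambda/n$ and the peak has mass $1/(\lambda n)$.

By (6.1), $I\le\sigma^{-2}+\lambda+\pi^2J/\lambda$. Also $\mathbf E\xi^2\le\sigma^2+O(\lambda/\sqrt n)$. So eventually $I\le J$ and $\operatorname{Var}\xi\le1$.

**B. Lower bound.** With probability tending to one, all of the following hold.

* No observation comes from the peak.
* The number $B$ of observations from the bump lies in $[1,2\lambda]$, and each is within $\lambda/\sqrt n$ of $z$.
* The normal observations are at most $\sqrt{3\log n}$ in absolute value, and their mean $\bar\xi$ satisfies $|\bar\xi|\le\lambda/\sqrt n$.

Note that $\lambda/\sqrt n=o(d)$. Let $G$ be the product of $\varphi_\sigma(\xi_i-\bar\xi)$ over the normal observations. This is the maximum of their normal likelihood.

Let $|\theta|\le d-2\lambda/\sqrt n$. Then no $\xi_i-\theta$ lies in the support of the peak. For a bump observation, $f(\xi_i-\theta)\le\lambda/\sqrt n$. For a normal one, $f(\xi_i-\theta)\le(1+1/n)\varphi_\sigma(\xi_i-\theta)$, since the bump is at most $e^{-n^{3/4}/2}$ there. Hence
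$$L(\vec\xi-\theta)\le e\,G\,(\lambda/\sqrt n)^B .\tag{6.3}$$

Let $\theta^*=-d(1+o(1))$ be a shift which moves one bump observation to $z+d$. That observation contributes at least $\sqrt J/(\lambda\sqrt n)$ to the likelihood. Each other bump observation contributes at least $(\lambda/(2\sqrt n))\,e^{-\lambda^2-2\lambda}$. The normal observations together contribute at least
$$(1-\eta)^n\,G\,\exp\big(-n(\theta^*-\bar\xi)^2/(2\sigma^2)\big).$$
Since $\lambda^3=o(\ell)$, we obtain
$$L(\vec\xi-\theta^*)\ge G\,(\lambda/\sqrt n)^B\exp\Big(\frac\ell2\Big[1-\frac{1-\varepsilon}{\sigma^2}+o(1)\Big]\Big).$$

As $\sigma^2>1-\varepsilon$, this eventually exceeds (6.3). So $|\hat\theta_n|\ge d(1-o(1))$ with probability tending to one. Therefore $\liminf n\mathcal R_n(J)/\ell\ge1-\varepsilon$, which completes the proof of (5.2).

**C. Consequence for (5.1).** By (5.2), there is $C_4\ge1$ such that $\mathcal R_n(J)\ge(\log J)/(2n)$ whenever $C_4\le\log J\le n/C_4$. The normal density shows that always $\mathcal R_n(J)\ge1/n$. Finally, $\mathcal R_n(J)$ is nondecreasing in $J$, so we may replace $\log J$ by $\min(\log J,\,n/C_4)$. Together these facts give, for all $n$ and $J$,
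$$\mathcal R_n(J)\ge c\,\min\{1,\ \log(eJ)/n\}.$$
This is the lower bound in (5.1) whenever $D=J^{1/(4n-2)}$ is at most an absolute constant. ∎

### Example 6.3. Small samples (the rest of the lower bound in (5.1)).

It remains to show that $\mathcal R_n(J)\ge cD^2$ when $D$ exceeds a large absolute constant.

**A. The density.** Put $\Delta=c_0D$ and $\varepsilon=\Delta^{-2}$. The absolute constant $c_0\in(0,1)$ is chosen at the end. We may assume that $\Delta$ is large, and the other constants do not depend on $c_0$.

Let $k$ be the least positive integer with $n\varepsilon^k\le1$. Then $n\varepsilon^{k-1}\ge1$. Put $w^2=8\pi^2\varepsilon^k/J\le1$ and
$$f(x)=(1-\varepsilon^k)\sum_{l\ge0}(1-\varepsilon)\varepsilon^l\varphi_1(x-l\Delta)+\frac{\varepsilon^k}{w}\,\chi\Big(\frac{x-k\Delta}w\Big).$$
By (6.1), $I\le1+J/8\le J/4$. Also
$$\mathbf E\xi^2\le1+\frac{1+\varepsilon}{(1-\varepsilon)^2}+k^2\varepsilon^{k-1}+\varepsilon^k\le4 .$$
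So the law of $\xi/2$ belongs to the class defining $\mathcal R_n(J)$. The height of the peak is $\varepsilon^k/w\ge c\sqrt{J\varepsilon/n}$.

**B. Lower bound.** For each $i$ take independent variables $\nu_i$ and $\zeta_i$, where $\mathbf P(\nu_i=l)=(1-\varepsilon)\varepsilon^l$ and $\zeta_i$ is standard normal. With probability $\varepsilon^k$, independently, draw $\xi_i$ from the peak. Otherwise set $\xi_i=\nu_i\Delta+\zeta_i$.

Call $i$ *good* if $\xi_i$ is not from the peak, $\nu_i=k-1$ and $|\zeta_i|\le1$. Call $i$ *bad* if $\xi_i$ is from the peak or $\xi_i>(k-\frac12)\Delta$. These two events are disjoint. Their probabilities satisfy
$$p_{\rm good}\ge\frac{\varepsilon^{k-1}}2\ge\frac1{2n},\qquad p_{\rm bad}\le2\varepsilon^k+\sum_{l=1}^k\varepsilon^{k-l}e^{-l^2\Delta^2/8}\le3\varepsilon^k\le\min\Big(\frac3n,\frac12\Big).$$
Hence, with probability at least $e^{-6}(1-e^{-1/2})$, no index is bad and some index is good. By Markov's inequality, with at least half that probability we have in addition
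$$\sum_i\zeta_i^2\le Cn,\qquad \sum_i\nu_i\le Cn\varepsilon .$$
Suppose all this holds, and label the observations so that the index $1$ is good.

If $|\theta|\le\Delta/4$, no $\xi_i-\theta$ lies in the support of the peak. Thus $L(\vec\xi-\theta)\le1$.

The shift $\theta^*=\zeta_1-\Delta$ moves $\xi_1$ to the top of the peak. For $i\ge2$ it gives
$$f(\xi_i-\theta^*)\ge\tfrac12\,\varepsilon^{\nu_i+1}\varphi_1(\zeta_i-\zeta_1).$$
Using $\varepsilon^\varepsilon\ge e^{-1/e}$ and $\sqrt n\le2^n$, we get
$$L(\vec\xi-\theta^*)\ge C^{-n}\sqrt J\,\varepsilon^{\,n-1/2}=C^{-n}c_0^{-(2n-1)}.$$
For $c_0$ small enough, this exceeds $1$ for every $n\ge1$.

Therefore $|\hat\theta_n|>\Delta/4$ with probability bounded below by an absolute constant, and $\mathcal R_n(J)\ge cD^2$. The bracket in (5.1) is at most $eD^2$, so Theorem 5.1 is proved. ∎
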